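# THE O.D.E. STABILITY TEST IS UNDECIDABLE FOR Q-LEARNING WITH LINEAR FUNCTION APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar and Meyn proved that stochastic approximation has bounded iterates when an associated fluid model is asymptotically stable. We prove two limits on improvements of this test. Both hold for discounted Q-learning with 12 linear features, 24 states, arbitrarily many actions, rational data, and independent uniform sampling. (i) No algorithm distinguishes instances that pass the test from instances whose iterates are almost surely unbounded for every initial condition and every Robbins–Monro stepsize sequence. (ii) For stepsizes $1/(n+1)$, almost sure stability is $\Pi^0_2$-hard, so no criterion with finitely checkable certificates is both necessary and sufficient. The proof also shows that asymptotic stability is undecidable for continuous, positively homogeneous, piecewise linear ODEs in $\mathbb R^{12}$.

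**Key words.** stochastic approximation, ODE method, fluid model, Q-learning, undecidability

**AMS subject classifications.** 62L20, 93E15, 03D35

## 1. Introduction.

We study the stability of the recursion in $\mathbb R^d$

$$X(n+1)=X(n)+a(n)\big[h(X(n))+M(n+1)\big],\qquad n\ge0,\tag{1.1}$$

in which $h$ is Lipschitz and $\{M(n)\}$ is a martingale difference sequence. Bounded sample paths can be analyzed through the ODE

$$\dot x=h(x).\tag{1.2}$$

Borkar and Meyn [6] showed that boundedness itself follows from asymptotic stability of the *fluid model*

$$\dot x=h_\infty(x),\qquad h_\infty(x)=\lim_{r\to\infty}h(rx)/r.\tag{1.3}$$

They argued that (1.3) is often easy to analyze when a Lyapunov function is hard to find, and they demonstrated this for tabular Q-learning. Their theorem has since been extended to set-valued mean fields [21] and to Markovian noise [5]. A Lyapunov alternative is developed in [22].

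With linear function approximation, Q-learning can diverge [1], even in dimension one [15]. Sufficient conditions for stability include a covariance inequality [16] and a bound on a joint spectral radius [14]. The fluid model is still explicit and piecewise linear, so one might hope to improve [6] in either of two ways. The first is to turn the test into an algorithm, as the Routh–Hurwitz criterion does when there is only one action. The second is to weaken it to a certifiable condition that is also necessary. We show that both are impossible.

The closest results concern other dynamics. Stability is undecidable for constrained random walks and for multiclass queueing networks [9, 10], the setting from which [6] took the fluid model. It is also undecidable for piecewise affine and saturated linear maps in discrete time [3, 4], and for hybrid systems with discontinuous vector fields [20]. We know of no such theorem for the Lipschitz homogeneous ODE (1.3), or for the iterates of Q-learning.

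There are three difficulties. A Lipschitz flow must compute exactly, for a time that cannot be bounded in advance. When the computation halts, all solutions must decay, including those that encode nothing. When it does not halt, the instability must survive the sampling noise.

We use several earlier ideas. Arbitrary initial configurations are handled by the recursive simulation of Hooper [11] (see also [12]), whose theorem was applied to stability in [4]. We store stacks as real numbers, as in [18], and use a two-phase clock, as in [8]. The treatment of noise draws on shadowing [2] and on avoidance of unstable equilibria [7, 19]. To these we add an exact piecewise linear implementation of a stack, and a homogeneous system that grows during a computation and restarts it after a failure.

Section 2 states the results. Section 3 shows that every rational homogeneous piecewise linear field is, up to a change of time scale, the fluid model of a Q-learning algorithm. Section 4 contains the remaining proofs.

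## 2. Main results.

Fix a rational discount factor $\beta\in(0,1)$. An *instance* consists of finite state and action sets $S$ and $A$, transition probabilities $P(i,j,b)$, costs $c(i,b)$, and features $\varphi(i,b)\in\mathbb R^d$, all rational. The Q-learning algorithm is

$$X(n+1)=X(n)+a(n)f(X(n),W(n+1)),\tag{2.1}$$

$$f(x,(i,b,j))=\varphi(i,b)\Big[c(i,b)+\beta\min_{b'}\varphi(j,b')^Tx-\varphi(i,b)^Tx\Big].$$

The samples $W(n)=(i,b,j)$ are i.i.d., with $(i,b)$ uniform on $S\times A$ and $j\sim P(i,\cdot,b)$. The initial condition is deterministic, and $\mathcal F_n=\sigma(W(1),\dots,W(n))$.

This is (1.1) with $h(x)=\mathsf E f(x,W(1))$. The limit $h_\infty$ is the mean field obtained by setting the costs to zero. We keep two labels from [6].

**(A1)** The origin is asymptotically stable for (1.3).

**(TS)** The stepsizes are deterministic, $0<a(n)\le1$, $\sum a(n)=\infty$, and $\sum a(n)^2<\infty$.

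The Lipschitz and noise assumptions of [6] hold automatically for (2.1). By [6, Theorems 2.1 and 2.2], (A1) and (TS) therefore imply $\sup_n\|X(n)\|<\infty$ almost surely (a.s.). If in addition (1.2) has a globally asymptotically stable equilibrium, the iterates converge to it a.s.

Let $\mathcal I$ be the class of instances with $d=12$ and $|S|=24$.

### 2.1. The test cannot be decided.

The set of two-counter machines that halt from zero counters is $\Sigma^0_1$-complete, that is, complete among recursively enumerable sets [17].

**Theorem 2.1.** *From a two-counter machine $\mathcal M$ one can compute an instance in $\mathcal I$, with cost function $c^\circ$, that has the following properties.*

(i) *If $\mathcal M$ halts from zero counters, then* (A1) *holds. Under* (TS), *the iterates are then a.s. bounded for every initial condition and every choice of costs. With zero costs they converge to $0$ a.s.*

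(ii) *If $\mathcal M$ does not halt, then* (1.3) *has an exponentially growing solution. With cost $c^\circ$, for every initial condition and every sequence satisfying* (TS),
$$\sup_n\|X(n)\|=\infty\qquad\text{a.s.}$$

(iii) *If $\mathcal M$ does not halt, the costs are set to zero, and $a(n)=1/(n+1)$, then $\|X(n)\|\to\infty$ a.s. for every $X(0)\ne0$.*

With zero costs, the parameter $0$ represents the optimal Q-function exactly. Parts (i) and (iii) thus show that convergence is undecidable even without approximation error.

The proofs in [6] use a time $T$ after which every fluid solution has at most half its initial norm. Call such a $T$ a *halving time*.

**Corollary 2.2.**

(i) *The set of instances in $\mathcal I$ satisfying* (A1) *is $\Sigma^0_1$-complete.*

(ii) *On this set, no computable function of the instance bounds the least halving time.*

(iii) *Any decidable sufficient condition for a.s. boundedness under* (TS) *rejects infinitely many instances in $\mathcal I$ that satisfy* (A1).

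*Proof.* Let $\varrho(T)$ be the maximum of $\|x(T)\|$ over solutions of (1.3) with $\|x(0)\|=1$. For integer $T$, it can be computed to any accuracy by Euler's method on a finite net. By homogeneity, (A1) holds if and only if $\varrho(T)<1$ for some integer $T$ (cf. [6, Lemma 4.1]). The set in (i) is therefore recursively enumerable, and Theorem 2.1 gives hardness.

Given a computable integer bound $T$ as in (ii), we would have $\varrho(T)\le1/2$ under (A1) and $\varrho(T)\ge1$ otherwise. This would decide (A1).

If a condition as in (iii) rejected only finitely many such instances, we could add them to it. By Theorem 2.1(i) and (ii), the resulting condition would decide halting. □

### 2.2. The test cannot be completed.

Although (A1) is undecidable, it has a finite certificate whenever it holds. Stability itself does not have this property. Call a two-counter machine *total* if it halts from the counters $(k,0)$ for every $k\ge0$.

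**Theorem 2.3.** *Let $a(n)=1/(n+1)$. From a two-counter machine $\mathcal M$ one can compute a zero-cost instance in $\mathcal I$ such that:*

(i) *if $\mathcal M$ is total, then $X(n)\to0$ a.s. for every initial condition;*

(ii) *otherwise, $\mathsf P(\|X(n)\|\to\infty)>0$ for some initial condition.*

Totality is $\Pi^0_2$-complete. To see this, take a register program that first clears all registers except its input. Simulate it by Minsky's prime-exponent encoding [17], after incrementing the first counter once. The resulting two-counter machine is total exactly when the program halts on every input.

**Corollary 2.4.** *Let $a(n)=1/(n+1)$. Let $\mathcal C\subset\mathcal I$ be a recursively enumerable set of instances whose iterates are a.s. bounded from every initial condition. Then $\mathcal C$ omits infinitely many instances in $\mathcal I$ whose iterates converge to $0$ a.s. from every initial condition.*

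*Proof.* Otherwise, add the omitted instances to $\mathcal C$. Theorem 2.3 would then make totality recursively enumerable. □

This applies to (A1), to any family of Lyapunov certificates that can be checked by an algorithm, and to provability in any sound, recursively axiomatized theory.

### 2.3. Scope.

The number of actions and the ratio between feature magnitudes grow with the machine. We do not claim that dimension 12 is minimal. Theorems 2.1(iii) and 2.3 are proved only for the stated stepsizes, and we make no divergence claim for constant stepsizes.

## 3. Reinforcement learning.

A function is *PL* if it is given by a finite expression built from rational affine functions using sums, rational multiples, maxima, and minima. It is *homogeneous PL* if the affine functions are all linear. PL functions are globally Lipschitz. We write $e_k$ for the coordinate vectors.

**Proposition 3.1.** *From a homogeneous PL map $g:\mathbb R^d\to\mathbb R^d$ one can compute an instance with $2d$ states and cost $c^\circ$, and a rational $\kappa>0$, such that:*

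(i) *the mean field is $\kappa(g+e_1/2)$, and it becomes $\kappa g$ when the costs are set to zero;*

(ii) *for either cost and every $x\ne0$, the covariance matrix of $f(x,W(1))$ is nonsingular;*

(iii) *with zero costs, every map $f(\cdot,W)$ is positively homogeneous and has Euclidean Lipschitz constant at most $1/8$.*

*Proof.* Every homogeneous PL function is the difference of two minima of finitely many rational linear forms. This follows by induction on the expression, using
$$\min(V_1-V_2,V_3-V_4)=\min(V_1+V_4,V_3+V_2)-(V_2+V_4).$$
Write $g_k(x)+x_k=V_{k,+}(x)-V_{k,-}(x)$ in this way, and let $S=\{1,\dots,d\}\times\{+,-\}$. After subtracting a common multiple of $\|x\|_\infty$, we may assume $V_j(x)\le-\|x\|_\infty$ for all $j\in S$. Choose a positive integer $\lambda$ such that all forms in each $\lambda V_j$ have integer coefficients and $\beta\lambda$ is an even integer, at least 4.

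Call a state–action pair *neutral* if its next state is uniform on $S$. For each linear form in $\lambda V_j$, give state $j$ two neutral actions whose feature is the coefficient vector of that form. Then add the following actions at any one state.

1. Add an even number of neutral actions with each feature $\pm e_k$, so that the neutral features sum to zero. The matrix $\Sigma=\sum\varphi\varphi^T$, summed over neutral pairs, now has even entries.
2. Add neutral actions in opposite pairs, with features $\pm(e_k+e_l)$ or $\pm(e_k-e_l)$, until $\Sigma$ is diagonal.
3. Add neutral actions in opposite pairs $\pm e_k$, at least one pair for each $k$, until $\Sigma=N(\beta\lambda-2)I$ for some positive integer $N$.
4. For each $j=(k,\pm)$, add $N$ actions that have feature $\pm e_k$ and lead to $j$ with probability one.

Finally, add neutral actions with zero feature, at least one, until all states have equally many actions.

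Every added feature satisfies $\varphi^Tx\ge-2\|x\|_\infty$. Hence $\min_b\varphi(j,b)^Tx=\lambda V_j(x)$. With zero costs, the expected increments of the neutral pairs sum to $-N(\beta\lambda-2)x$. Those of the pairs in step 4 sum to $N\beta\lambda(g(x)+x)-2Nx$. The total is $N\beta\lambda g(x)$.

Multiply all features by a rational $\epsilon>0$ small enough for (iii), and put $\kappa=\epsilon^2N\beta\lambda/(|S||A|)$. Let $c^\circ$ equal $\epsilon N\beta\lambda/2$ on one neutral pair with feature $\epsilon e_1$, and zero elsewhere. This gives (i).

The actions in step 4 have increments $\pm\epsilon^2e_k(\beta\lambda V_j(x)\mp x_k)$, which are nonzero for $x\ne0$. The increment $0$ also has positive probability. The support of $f(x,W(1))$ therefore affinely spans $\mathbb R^d$, which proves (ii). □

In this construction, the uniform sampling law is also stationary for the policy that chooses actions uniformly.

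## 4. Derivations.

We pass from counter machines to stack machines, then to a PL flow, and then to a homogeneous field. The noise is treated last.

### 4.1. Stack machines.

A *stack machine* has a finite control and five stacks. Each stack holds an infinite word over a finite alphabet containing $1$ and $\#$. Given its control state and the five top symbols, the machine either halts or takes a step. A step updates the control state and, on each stack, pushes a symbol, pops a symbol, or does nothing.

The machine is *mortal* if it halts from every configuration. An infinite run is *protected* if each initial stack contains a $\#$ that is never popped.

Write $|\mathsf U|\in\{0,1,\dots,\infty\}$ for the number of leading 1s of a stack $\mathsf U$. A stack serves as a counter with this value. A *five-counter machine* is a stack machine over $\{1,\#\}$ that pushes and pops only 1s. Its configuration is *finite* if all five values are finite.

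**Lemma 4.1.** *From a two-counter machine $\mathcal M$ one can compute:*

(i) *a stack machine that is mortal if $\mathcal M$ halts from zero counters, and that otherwise runs forever from a specified state $\sigma_0$ with $\#$ on top of every stack, never popping those five symbols;*

(ii) *a five-counter machine that halts from every finite configuration if and only if $\mathcal M$ is total.*

*Proof.* (i) Name the stacks $\mathsf U,\mathsf V,\mathsf C_1,\mathsf C_2,\mathsf D$. The stacks $\mathsf C_1,\mathsf C_2$ hold the counters of $\mathcal M$, and the finite control holds its state.

The instruction *call* pushes onto $\mathsf D$ a record of the return address and the state of $\mathcal M$. It then exchanges the names $\mathsf U,\mathsf V$ and goes to line 1. The instruction *return* halts unless the top of $\mathsf D$ is such a record. Otherwise it pops the record, exchanges the names, and resumes as recorded. The program follows, and $\sigma_0$ is the start of line 0.

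- *Line 0.* Repeat forever: call; push 1 on $\mathsf V$.
- *Line 1.* Push $\#$ on $\mathsf V,\mathsf C_1,\mathsf C_2$. Put $\mathcal M$ in its initial state.
- *Line 2.* While $|\mathsf U|>0$: pop $\mathsf U$; call; push 1 on $\mathsf V$; execute one instruction of $\mathcal M$, halting if it halts.
- *Line 3.* While $|\mathsf V|>0$: pop $\mathsf V$; call; push 1 on $\mathsf U$; pop each of $\mathsf C_1,\mathsf C_2$ whose top is 1.
- *Line 4.* Pop $\mathsf V,\mathsf C_1,\mathsf C_2$; return.

The *argument* of a call is the value of $|\mathsf V|$ just before it. Suppose $\mathcal M$ halts at its $\tau$th executed instruction, with $\tau=\infty$ if it never halts.

A call with finite argument $k<\tau$ returns with all stacks restored. The only preexisting symbols it pops are the $k$ ones of its argument. This follows by induction on $k$. Line 2 makes calls with arguments $0,\dots,k-1$ and executes $k$ instructions of $\mathcal M$. Line 3 makes calls with arguments $k-1,\dots,0$, restores $\mathsf U$, and clears both counters, whose values are at most $k$. The assertion for $\tau=\infty$ follows.

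Now let $\tau<\infty$. A call with argument at least $\tau$, finite or infinite, halts in the $\tau$th pass through line 2.

Suppose some configuration has an infinite run. Every call begun in this run has argument less than $\tau$, so it may be regarded as an instruction that does nothing. With this convention the run never reaches line 0, where the arguments increase indefinitely. For the same reason, line 2 always terminates. Line 3 terminates because its arguments are finite and decreasing. The run therefore makes infinitely many returns to records that were initially on $\mathsf D$.

Let $k_n$ be the value of $|\mathsf U|$ just before the $n$th such return. Execution resumes after the call in line 2 or line 3, with $|\mathsf V|=k_n$. In either case, line 3 pushes at least $k_n+1$ ones on $\mathsf U$ before the next return. Thus $k_{n+1}\ge k_n+1$. If $k_n\ge1$, line 3 also makes a call with argument at least $k_n-1$, so $k_n\le\tau$. These inequalities cannot hold for all $n$.

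(ii) We use the restart device of [3, 13]. The counters are an input $k$, a budget $t$, a scratch counter, and two work counters. The main loop clears the last three, copies $k$ to the first work counter, and increments $t$. It then runs $\mathcal M$ from its initial state for $t$ instructions, halting if $\mathcal M$ does. The scratch counter is used to restore $k$ and $t$ after they are read.

Each inner loop counts down a counter. From any finite configuration, the machine therefore halts or reaches the start of the main loop. From there it halts exactly when $\mathcal M$ halts from $(k,0)$. □

### 4.2. Exact simulation by a flow.

In this subsection and the next, distances are in the maximum norm. Put
$$[x]=\min(1,x_+),\qquad \operatorname{sat}(x,l)=\max(-l,\min(x,l))\quad(l\ge0).$$

Rational affine functions $\ell_i$ prescribed on finitely many disjoint compact rational boxes $D_i$ have a common PL extension. One such extension is
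$$\sum_i\operatorname{sat}\big(\ell_i,\;C[1-C\operatorname{dist}(\cdot,D_i)]\big),$$
where $C$ is a sufficiently large, computable integer.

Fix a stack machine. A tuple consisting of a control state and five top symbols is *live* if the machine does not halt on it. Number the states, the symbols, and the live tuples by integers in $\{1,\dots,m\}$. Give the symbols $1$ and $\#$ the numbers 1 and 2.

We use coordinates $\zeta=(u,v,\sigma,\iota,y_1,\dots,y_5)\in\mathbb R^9$. Choose PL functions as follows.

- When $(\sigma,y)$ is within $1/4$ of a live tuple, $I(\sigma,y)$ is the number of that tuple.
- When $\iota$ is within $1/4$ of the number of a live tuple, $J(\iota)$ is the next control state.
- For such $\iota$ and for $y_k\in[0,m+1]$, the value $Y_k(\iota,y_k)$ is $\gamma-y_k$ if the step pushes $\gamma$ on stack $k$. It is $y_k-\gamma$ if the step pops $\gamma$, and 0 otherwise.

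With $\mu=32(m+1)^2$, define $\dot\zeta=G(\zeta)$ by

$$\begin{aligned}
\dot u&=-v,\qquad \dot v=u,\\
\dot\iota&=\mu\operatorname{sat}\big(I(\sigma,y)-\iota,\ (u-1)_+\big),\\
\dot\sigma&=\mu\operatorname{sat}\big(J(\iota)-\sigma,\ (-u-1)_+\big),\\
\dot y_k&=\mu\operatorname{sat}\big(Y_k(\iota,y_k),\ (-u-1)_+\big).
\end{aligned}\tag{4.1}$$

The system reads an instruction while $u>1$ and executes it while $u<-1$.

Let $K$ be the set of points satisfying all three of the following conditions:

- $3\le\max(|u|,|v|)\le6$;
- the other seven coordinates lie in $[1/2,m+1/2]$;
- either $u\le0$, or $(\sigma,y)$ is within $1/16$ of a live tuple.

This is a finite union of rational boxes. Let $K^+$ be its closed $1/8$-neighborhood. Call a point *trapped* if its forward orbit under (4.1) stays in $K$. For a specified control state $\sigma_0$, put $\zeta^0=(0,-5,\sigma_0,1,2,2,2,2,2)$.

**Lemma 4.2.**

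(i) *If the machine is mortal, no solution of* (4.1) *stays in $K^+$ for all $t\ge0$.*

(ii) *Suppose it is a five-counter machine that halts from every finite configuration. Then every solution staying in $K^+$ has, for some $k$, $y_k(t)=1$ for all large $t$.*

(iii) *If the machine has a protected run, the trapped points contain a nonempty open set. If that run starts at $\sigma_0$ with the five protected symbols on top, they contain the closed ball of radius $1/16$ about $\zeta^0$.*

*Proof.* The clock amplitude $\rho=(u^2+v^2)^{1/2}$ is constant along solutions and is at least 2 on $K^+$. Fix such a $\rho$. Let $\psi_\gamma:\mathbb R\to\mathbb R$ be the solution map from time $-\pi/2$ to time $\pi/2$ of
$$\dot y=\mu\operatorname{sat}\big(\gamma-y,\ (\rho\cos t-1)_+\big).$$
It is a homeomorphism that fixes $\gamma$. The pulse is at least $1/2$ for $|t|\le1/2$. During that interval, a distance $|y-\gamma|\le m+1$ decays at exponential rate at least $\mu/(2m+2)$. Hence
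$$|\psi_\gamma(y)-\gamma|\le\frac{|y-\gamma|}{16(m+1)}\qquad\text{if }|y-\gamma|\le m+1.\tag{4.2}$$

The pulse is even in $t$, and $\operatorname{sat}$ is odd in its first argument. Replacing $\gamma-y$ by $y-\gamma$ therefore gives exactly the map $\psi_\gamma^{-1}$. Thus a pop undoes a push without error.

Associate an infinite word $\omega(y)$ with each real $y$, recursively. If $y$ is within $1/4$ of a symbol $\gamma$, put $\omega(y)=\gamma\,\omega(\psi_\gamma^{-1}y)$. Otherwise put $\omega(y)=\#\#\cdots$. By (4.2),
$$\omega(\psi_\gamma y)=\gamma\,\omega(y),\qquad y\in[0,m+1].$$

Consider a solution that stays in $K^+$, and a clock cycle beginning at $(u,v)=(0,-\rho)$. During the first half of the cycle, $(\sigma,y)$ is constant. Since $u$ reaches $\rho$, this constant is within $1/4$ of a live tuple. By (4.2), $\iota$ ends this half within $1/16$ of the number of that tuple.

During the second half, $\iota$ is constant and $\sigma$ moves to within $1/16$ of the next control state. Each $y_k$ undergoes the appropriate map $\psi_\gamma$, $\psi_\gamma^{-1}$, or the identity. The rounded value of $\sigma$ and the words $\omega(y_k)$ therefore follow an infinite run of the machine. This proves (i).

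In case (ii), that run must begin with $\omega(y_k)=111\cdots$ for some $k$. Then every $\psi_1^{-n}(y_k)$ is within $1/4$ of 1, and (4.2) forces $y_k=1$. Pushing and popping 1 leave this coordinate stationary, which proves (ii).

For (iii), suppose stack $k$ initially has the word $\gamma_1\cdots\gamma_l$ above its protected symbol. Start $(u,v,\sigma,\iota)$ within $1/16$ of $(0,-5,\sigma_1,1)$, where $\sigma_1$ is the initial state of the run. Take
$$y_k=\psi_{\gamma_1}\circ\cdots\circ\psi_{\gamma_l}(y_k'),\qquad |y_k'-2|\le1/16.\tag{4.3}$$
By induction, (4.3) holds after every cycle, with the current word and the same $y_k'$. Thus $(\sigma,y)$ is within $1/16$ of the correct live tuple whenever $u>0$. In each half cycle the seven registers move monotonically between points of $[1/2,m+1/2]$. The clock stays in the required annulus, so the solution stays in $K$.

These initial conditions have nonempty interior, because $\psi_\gamma^{-1}(y)$ is continuous in $(y,\rho)$. When the words are empty and $\sigma_1=\sigma_0$, they form the stated ball. □

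### 4.3. The fluid model.

We add three coordinates. An amplitude $r$ grows during the computation. A switch $q$ reverses this growth after a failure. A reference level $w$ restarts the computation once $r$ has fallen far enough.

Choose an integer $B\ge\|3\zeta^0\|_\infty$ that bounds $\|G(\zeta)+3\zeta\|_\infty$ on $K^+$. With $\operatorname{sat}$ applied coordinatewise, put
$$\widehat G(\zeta)=\operatorname{sat}(G(\zeta)+3\zeta,B),\qquad \delta=\frac1{300B},\qquad s_0=\frac{10^{-4}}{B}.$$
Define the bounded PL functions
$$R(p)=2[2-p],\qquad H(p)=5[2p-1],\qquad \Gamma(s)=6[s-1],$$
$$\chi(s)=\Big[1-\frac{s-s_0}{\delta s_0}\Big],\qquad
\Theta(s,\zeta)=\frac7\delta\min\big(\chi(s),[32\operatorname{dist}(\zeta,K)]\big),$$
$$Z(s,\zeta)=3\zeta^0+\operatorname{sat}\big(\widehat G(\zeta)-3\zeta^0,\ 2B\chi(s)\big).$$
We have $\|Z\|_\infty\le B$. For $s\le s_0$, $Z=\widehat G$. For $s\ge(1+\delta)s_0$, $Z=3\zeta^0$ and $\Theta=0$.

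For $x=(w,r,q,z)\in\mathbb R^3\times\mathbb R^9$, define $\dot x=g(x)$ by

$$\begin{aligned}
\dot w&=-w/2,\\
\dot r&=-r+r_+R+(|w|/100-r)_+,\\
\dot q&=-q+r_+(H-\Gamma+\Theta),\\
\dot z&=-2z+r_+Z.
\end{aligned}\tag{4.4}$$

For $r>0$, the functions are evaluated at $(s,p,\zeta)=(|w|,q,z)/r$. For $r\le0$, the products with $r_+$ are zero.

The field $g$ is homogeneous PL. Indeed, in the expression for each bounded function, substitute $(|w|,q,z)$ for its arguments and multiply every constant term by $r_+$. This gives the required product when $r>0$. By boundedness and continuity, it gives zero when $r_+=0$.

Let $g^0$ be the field obtained by replacing $w$ with 0 in the last three equations of (4.4).

**Lemma 4.3.**

(i) *If no solution of* (4.1) *stays in $K^+$ for all $t\ge0$, then the origin is globally asymptotically stable for $g$.*

(ii) *Every solution for $g^0$ either tends to 0, or eventually has $r>0$ with $z/r$ solving* (4.1) *in $K^+$. If the trapped points contain a nonempty open set, then $r\to\infty$ for a nonempty open set of initial conditions.*

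(iii) *Suppose the closed ball of radius $1/16$ about $\zeta^0$ is trapped. For every solution for $g$ with $w(0)\ne0$, either $r$ grows exponentially or $q=7r/4$ for all large $t$. For every solution for $g+e_1/2$ with $w(0)=1$, either $r$ grows exponentially or $(r,q)=(12/19,18/19)$ for all large $t$.*

*Proof.* Let $\nu=1/2$ for $g$, and let $\nu=1$ for $g+e_1/2$ with $w\equiv1$. In both cases $\dot w=(\nu-1)w$.

While $r\le0$, we have $\dot r=-2r+|w|/100$. If $w=0$ and $r(0)\le0$, the solution tends to 0. In all other cases $r$ is eventually positive. Then, with $\eta=(s/100-1)_+$,

$$\begin{aligned}
\dot r&=(R-1+\eta)r,&\qquad \dot s&=(\nu-R-\eta)s,\\
\dot p&=-(R+\eta)p+H-\Gamma+\Theta,&\qquad \dot\zeta&=-(1+R+\eta)\zeta+Z.
\end{aligned}\tag{4.5}$$

For $p<0$ we have $\dot p\ge-2p-6$. After discarding an initial time interval, we may therefore assume $r>0$, $p\ge-4$, and $\|\zeta\|_\infty\le2B$ at all times. We use three observations.

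(a) While $s\le100$, we have $\|\dot\zeta\|_\infty\le7B$. Hence $\zeta$ moves less than $1/32$ in time $\delta$.

(b) If $s\le1$ and $p\ge1$, then $\dot p\ge5-R(p)p\ge3$.

(c) If $s\le s_0$ and $p\le1$ on $[t_1,t_2]$, then $\zeta$ lies in $K^+$ and solves (4.1) on $[t_1,t_2-\delta]$.

To prove (c), suppose $\zeta(t)\notin K^+$ at such a time. By (a), $\Theta=7/\delta$ on $[t,t+\delta]$. Then $p$ increases by at least $7-2\delta>5$, contradicting $-4\le p\le1$. Within $K^+$, (4.5) gives $\dot\zeta=-3\zeta+\widehat G(\zeta)=G(\zeta)$.

*Part* (i). By compactness, there is a $T$ such that no solution of (4.1) stays in $K^+$ for time $T$. Consider any interval on which $s\le s_0$. By (b) and (c), we have $p\ge2$, and hence $R=0$, except possibly during its first $T+2$ units of time.

If $w=0$, this gives $r\to0$. If $w\ne0$, it gives $s(t)\ge\min(s(0),s_0)e^{-2(T+2)}$, so again $r=|w|/s\to0$. The equations for $q$ and $z$ are stable linear equations with forcing $O(r_+)$. Thus every solution tends to 0.

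By compactness of the unit sphere, there is a $T'$ such that every solution starting on it has norm below $1/2$ at some time in $[1,T']$. Iterating this bound and using homogeneity gives global exponential stability.

*Part* (ii). The coordinates $(r,q,z)$ evolve as they do for $g$ with $w=0$, so $s\equiv0$ in (4.5). If $p$ ever exceeds 1, then (b) shows that the solution tends to 0. Otherwise (c) applies for all time.

If initially $r>0$, $p<1/2$, and $\zeta$ is trapped, then $\Theta$ remains zero and $p$ remains below $1/2$. Hence $\dot r=r$ forever.

*Part* (iii). Here $s>0$. Call a state *ready* if $p\le1/2$ and $s\ge1/50$. We first show that after a ready state, $p\le1/2$ forever.

This inequality persists as long as $\Theta=0$, and meanwhile $\dot s\le-s$. While $s$ falls from $1/50$ to $(1+\delta)s_0$, we have $\dot s\ge-3s/2$ and $\dot\zeta=-3(\zeta-\zeta^0)$. At the end of this passage,
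$$\|\zeta-\zeta^0\|_\infty\le3B(100s_0)^2<1/32.$$
The further passage to $s_0$ takes time at most $\delta$. By (a), $\zeta$ stays in the trapped ball during it, so $\Theta$ is still zero. Afterwards $\zeta$ follows (4.1) in $K$, and $\Theta=0$ forever, as claimed.

If $p\le1$ for all large $t$, then eventually $\dot r\ge r$, and $r$ grows exponentially. Assume instead that $p>1$ at arbitrarily large times. Then the solution is never ready. We show that it stays in a compact region of the $(s,p)$ plane where $\Theta=\eta=0$.

First, $s<50$ always. Suppose $s\ge50$ at some time. We have $\dot p\le-1$ as long as $s\ge2$ and $p\ge1/2$. While $p\ge2$, $s$ cannot fall below 50. Once $p\le2$, it reaches $1/2$ within time $3/2$, during which $s\ge50e^{-9/4}>2$. The solution would then be ready, a contradiction.

It follows that $\eta=0$. For $p\ge2$ we have $\dot p\ge-1$ and $\dot s\ge s/2$. Since $s$ stays below 50,
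$$p\le2+2\log(50/s).\tag{4.6}$$

Next, $s\ge1/50$ always. By (b) and our assumption on $p$, we have $s\ge1$ at arbitrarily large times. Any visit below $1/50$ would therefore be followed by a passage from $1/50$ to 1 within $[1/50,1]$. At its start $\dot s\ge0$, so $p\ge3/2$. The passage lasts at least $\log50$, so (b) gives $p\ge3/2+3\log50$ at its end. This contradicts (4.6).

Thus $s\in[1/50,50]$, and $p$ is bounded and exceeds $1/2$. The pair obeys
$$\dot s=(\nu-R(p))s,\qquad \dot p=-F(p)-\Gamma(s),\qquad F(p)=R(p)p-H(p).$$
The function $F$ is strictly decreasing on $[1/2,2]$ and constant on $[2,\infty)$. Let $p_*=2-\nu/2$, and let $s_*\in(1,2)$ solve $\Gamma(s_*)=-F(p_*)$. The function
$$\mathcal E(s,p)=\int_{p_*}^p(\nu-R(y))\,dy+\int_{s_*}^s\frac{\Gamma(y)-\Gamma(s_*)}{y}\,dy$$
is positive except at $(s_*,p_*)$, where it vanishes. Along the solution,
$$\dot{\mathcal E}=(\nu-R(p))\big(F(p_*)-F(p)\big)\ge0,$$
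with equality only when $p=p_*$.

By LaSalle's invariance principle, $(s,p)\to(s_*,p_*)$. The nonnegative, nondecreasing function $\mathcal E$ thus tends to zero, and so is identically zero. Hence $(s,p)\equiv(s_*,p_*)$. For $\nu=1/2$ we have $p_*=7/4$. For $\nu=1$ we have $(s_*,p_*)=(19/12,3/2)$. These are the stated alternatives. □

### 4.4. The noise.

It remains to show that the algorithm avoids the exceptional solutions in Lemmas 4.2(ii) and 4.3(iii). Both lemmas below concern instances from Proposition 3.1. Norms are Euclidean. The letters $C$ and $\theta$, with or without subscripts, denote positive deterministic constants independent of $n$.

The first lemma is a simple case of the nonconvergence results in [7, 19]. We include a proof that covers every sequence satisfying (TS).

**Lemma 4.4.** *Assume* (TS), *and let $x^*\ne0$. Suppose that $\ell(h(x))=\lambda\ell(x-x^*)$ near $x^*$, where $\ell$ is a nonzero complex linear form and $\operatorname{Re}\lambda>0$. Then $\mathsf P(X(n)\to x^*)=0$.*

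*Proof.* Take a closed ball $O$ about $x^*$ that excludes 0 and on which the identity holds. When $X(i)\in O$, the variable $\xi_{i+1}=\ell(M(i+1))$ is bounded by $C$. By Proposition 3.1(ii), its conditional variance is at least $\theta$.

Let $E_n=\{X(i)\in O\text{ for all }i\ge n\}$, and put $b_i=a(i)/\prod_{j=n}^i(1+\lambda a(j))$. These products tend to infinity in modulus. Solving the linear recursion for $\ell(X(i)-x^*)$ therefore shows that, on $E_n$,
$$D:=\ell(X(n)-x^*)+\sum_{i\ge n}b_i\xi_{i+1}=0.$$
To define $D$ off $E_n$, replace $\xi_{i+1}$ by independent random signs from the first $i\ge n$ with $X(i)\notin O$.

Put $v=|\ell(X(n)-x^*)|^2+\sum_{i\ge n}|b_i|^2\in(0,\infty)$. Orthogonality and Burkholder's inequality give
$$\mathsf E[|D|^2\mid\mathcal F_n]\ge\theta v,\qquad \mathsf E[|D|^4\mid\mathcal F_n]\le Cv^2.$$
By Cauchy–Schwarz, $\mathsf P(D\ne0\mid\mathcal F_n)\ge\theta^2/C$. Hence $\mathsf P(E_N\mid\mathcal F_n)\le1-\theta^2/C$ for all $n\ge N$. Lévy's zero–one law gives $\mathsf P(E_N)=0$ for every $N$. □

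**Lemma 4.5.** *Take zero costs and $a(n)=1/(n+1)$. For each $X(0)\ne0$ there is a random solution $x(\cdot)$ of* (1.2) *with the following properties.*

(i) *Almost surely, if $\|x(t)\|$ tends to $0$ or to $\infty$, then $\|X(n)\|$ has the same limit.*

(ii) *For every nonzero real linear form $\ell$, $\mathsf P(\ell(x(t))=0\text{ for all large }t)=0$.*

*Moreover, for every nonempty open set $O$, some $X(0)\ne0$ gives $\mathsf P(x(0)\in O)>0$.*

*Proof.* Let $\Phi_t$ be the flow of (1.2), and let $t(n)=\sum_{i<n}a(i)$. By Proposition 3.1(iii), $\Phi_t$ has Lipschitz constant at most $e^{|t|/8}$, and
$$\|X(m)\|\le e^{(t(m)-t(n))/8}\|X(n)\|,\qquad m\ge n.$$
The iterates never vanish. For $1\le n\le m\le2n$, we have $t(m)-t(n)\le\log2$ and
$$\tfrac12\|X(n)\|\le\|X(m)\|\le2\|X(n)\|.\tag{4.7}$$

On such a block, the martingale sums have conditional $L^2$ norm at most $C\|X(n)\|/\sqrt n$. The accumulated discretization error is at most $C\|X(n)\|/n$. Gronwall's inequality gives
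$$\mathsf E\big[\|X(m)-\Phi_{t(m)-t(n)}X(n)\|^2\mid\mathcal F_n\big]\le C\|X(n)\|^2/n.$$

Let $n_0=n$, and let $n_1<n_2<\cdots$ be the powers of two exceeding $n$. Consider the sequence $\Phi_{t(n)-t(n_l)}X(n_l)$, $l\ge0$. Its $l$th increment has conditional $L^2$ norm at most
$$C\,2^{l/8}\,2^{l/8}\,2^{-l/2}\,\|X(n)\|/\sqrt n.$$
These bounds are summable. Hence $x(0)=\lim_l\Phi_{-t(2^l)}X(2^l)$ exists a.s., and $x(t)=\Phi_tx(0)$ satisfies
$$\mathsf E\big[\|x(t(n))-X(n)\|^2\mid\mathcal F_n\big]\le C\|X(n)\|^2/n.\tag{4.8}$$
Since $\|X(n)\|\le(en)^{1/8}\|X(0)\|$, the difference tends to zero a.s. along powers of two. Together with (4.7), this proves (i).

For (ii), fix an integer $T$ and let $E=\{\ell(x(t))=0\text{ for all }t\ge T\}$. On $E$ we also have $\ell(h(x(t)))=0$ for $t\ge T$. The variable
$$D_n=|\ell(X(n))|+|\ell(h(X(n)))|$$
is $\mathcal F_n$-measurable. When $t(n)\ge T$, (4.8) therefore implies
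$$D_n^2\,\mathsf P(E\mid\mathcal F_n)\le C\|X(n)\|^2/n.$$
By Lévy's law, a.s. on $E$ we have $D_n\le C\|X(n)\|/\sqrt n$ for all large $n$. Summing (1.1) and using (4.7), we obtain, a.s. on $E$ and for all large $n$,
$$\Big|\sum_{i=n}^{2n-1}a(i)\ell(M(i+1))\Big|\le C_1\|X(n)\|/\sqrt n.\tag{4.9}$$

Let $n\ge N$ be powers of two, and divide this sum into $N$ blocks of equal length. Put $v=\|X(n)\|^2/(nN)$. Given its past, each block has mean zero, variance at least $\theta v$, and fourth moment at most $Cv^2$. Here we use Proposition 3.1(ii), homogeneity, and (4.7). The constants do not depend on $N$.

For a centered variable $\xi$, Hölder's inequality gives
$$\mathsf E\xi_+=\tfrac12\mathsf E|\xi|\ge\frac{(\mathsf E\xi^2)^{3/2}}{2(\mathsf E\xi^4)^{1/2}}.$$
By the Paley–Zygmund inequality, each block thus exceeds $\theta_1\sqrt v$ with conditional probability at least $\theta_1$, where $\theta_1$ is independent of $N$.

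Fix $N$ with $\theta_1\sqrt N>C_1$. Then (4.9) fails with conditional probability at least $\theta_1^N$. By the conditional Borel–Cantelli lemma, it a.s. fails for infinitely many powers of two. Hence $\mathsf P(E)=0$, and a union over $T$ proves (ii).

For the last assertion, take $y\in O\setminus\{0\}$ and a large $n$. Each update map is the identity plus a strict contraction, so it is a bijection fixing 0. Thus some $X(0)\ne0$ gives $X(n)=\Phi_{t(n)}y$ with positive probability. On that event, (4.8) bounds the conditional $L^2$ norm of $x(0)-y$ by $C\|y\|n^{-1/4}$. For large $n$, it follows that $x(0)\in O$ with positive probability. □

### 4.5. Proofs of the theorems.

*Proof of Theorem* 2.1. Apply sections 4.2 and 4.3 to the machine of Lemma 4.1(i). Then apply Proposition 3.1 to the resulting field $g$ on $\mathbb R^{12}$. Each construction is computable.

(i) If $\mathcal M$ halts, the stack machine is mortal. By Lemmas 4.2(i) and 4.3(i), the origin is globally asymptotically stable for $h_\infty=\kappa g$. The conclusions follow from the results of [6] stated in section 2.

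(ii) If $\mathcal M$ does not halt, Lemmas 4.1(i) and 4.2(iii) give the hypothesis of Lemma 4.3(iii). The solution for $g$ starting at $(0,1,0,\zeta^0)$ has $r(t)=e^t$, so the fluid model has an exponentially growing solution.

Take the cost $c^\circ$, and consider the event that the iterates are bounded. On this event $\sum a(n)M(n+1)$ converges a.s., since its predictable quadratic variation is finite. We use the limit set theorem of [2]. Under (TS), a bounded path of (1.1) for which this series converges has a nonempty compact limit set $\Omega$, and $\Omega$ is invariant for (1.2) in both time directions.

Since $\dot w=\kappa(1-w)/2$, we have $w=1$ on $\Omega$. By Lemma 4.3(iii), every orbit in $\Omega$ enters the affine set
$$\{w=1,\ r=12/19,\ q=18/19\}.$$
This set is invariant in both time directions, so it contains $\Omega$. On it, $z$ obeys a stable affine equation. Therefore $\Omega$ is a single deterministic point $x^*\ne0$.

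Near $x^*$, the first three components of $h/\kappa$ are
$$(1-w)/2,\qquad 3r-2q,\qquad 11r-q-6w.$$
Their linear part has eigenvalues $-1/2$ and $1\pm3\sqrt2\,\mathrm i$. Lemma 4.4, applied to a left eigenvector for $1+3\sqrt2\,\mathrm i$, shows that convergence to $x^*$ has probability zero. Hence boundedness has probability zero.

(iii) By Lemma 4.3(iii), every solution for $\kappa g$ tends to infinity or eventually lies in one of the hyperplanes $w=0$ and $4q=7r$. Lemma 4.5(ii) excludes these two possibilities a.s. for the random solution $x(\cdot)$. Lemma 4.5(i) then gives $\|X(n)\|\to\infty$ a.s. □

*Proof of Theorem* 2.3. Use the machine of Lemma 4.1(ii), with any choice of $\sigma_0$. Apply Proposition 3.1 to $g^0$, with zero costs.

Suppose $\mathcal M$ is total. By Lemmas 4.3(ii) and 4.2(ii), every solution that does not tend to 0 eventually has $y_k=1$ for some $k$. In the original coordinates, it then lies in one of five hyperplanes, on each of which a component of $z$ equals $r$. Lemma 4.5 gives $X(n)\to0$ a.s. for every $X(0)\ne0$. If $X(0)=0$, the iterates remain zero.

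Suppose $\mathcal M$ is not total. Then the five-counter machine has an infinite run from a finite configuration. This run is protected, because the machine never pops $\#$. By Lemmas 4.2(iii) and 4.3(ii), a nonempty open set of initial conditions gives solutions that tend to infinity. The last assertion of Lemma 4.5, together with its part (i), gives an initial condition from which $\|X(n)\|\to\infty$ with positive probability. □
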